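# The High-Dimensional Transfer Formula Is Attainable on Arbitrary Data Using One Extra Label per Task

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multi-task learning lets a task with few labels borrow the labels of related tasks. Borrowed labels reduce variance, but they add bias when the tasks disagree, and either effect can win. For linear regression in high dimensions, random matrix theory has turned this trade-off into a formula [1, 2]. The formula predicts the sign of transfer from the distance between the task models, the shift between their covariance matrices, and the sample sizes.

The difficulty is that the formula is derived for inputs that behave like Gaussian vectors, and it fails for others. Suppose that the inputs are the one-hot vectors $\sqrt p\,e_j\in\mathbb R^p$ and that all tasks share one noiseless model. With $cp$ samples in total and $c>1$, the formula predicts zero error. Random samples, however, miss about an $e^{-c}$ fraction of the coordinates, so no estimator has uniformly bounded error. We show that the dependence on Gaussian-like inputs disappears once the learner decides which inputs to label.

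Concretely, hard parameter sharing fits a shared body $B$ and heads $W_1,\dots,W_k$ by minimizing $\sum_i\|X_iBW_i-Y_i\|^2$. For given heads, this is an instance of

$$f(\beta)=\sum_{i=1}^k\|X_i\beta-Y_i\|^2+\beta^\top A\beta,\qquad A\succeq0, \tag{1.1}$$

with $\beta=\operatorname{vec}B$ and $W_i^\top\otimes X_i$ in place of $X_i$. Task weights, ridge penalties and soft parameter sharing also fit (1.1), after rescaling the data or stacking the task parameters. Write $\mathcal R$ for the random matrix formula for the test error of (1.1) with $n_i$ Gaussian samples from task $i$. It is spelled out in (2.4). Our results are the following.

**The formula is attainable on all data.** Give each task any pool of unlabeled inputs. We show how to read at most $n_i+1$ labels from task $i$ and obtain expected test error at most $\mathcal R$, whatever the labels are. The inequality has no error term and no constant factor. It holds for every dimension, every number of tasks and all covariance matrices, under both covariate and model shift. The labels need not follow a linear model. The extra label cannot be removed.

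**Insight 1: second moments suffice.** Model distance, covariate shift and data ratio give a guarantee of transfer for sparse, clustered or heavy-tailed features, with the same thresholds as in the Gaussian theory.

**Insight 2: many small tasks.** All $k$ budgets are met on every run, and the overhead does not grow with $k$. The guarantee applies even when each task supplies two labels.

**Optimality and computation.** In the proportional regime, for any given covariances, we construct pools on which no adaptive or nonlinear procedure improves on the formula in the Gaussian linear model matched to (1.1). We also give an algorithm that is polynomial in the pool size, the dimension and the number of tasks. It uses $n_i+O(\log 2n_i)$ labels from task $i$.

**Insight 3: chosen labels vs random labels.** The Gaussian formula is the worst case for chosen labels. For least squares on random labels it is a best case: up to one sample per task, no input distributions improve on it for all tasks at once.

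Our results concern chosen labels and heads that are fixed in advance. Except in Theorem 4.2, the estimator is linear in the chosen labels but need not be the minimizer of (1.1) on them.

## 2 Preliminaries

Task $i$ has a pool of $N_i$ inputs, the rows of $X_i\in\mathbb R^{N_i\times p}$, and hidden labels $Y_i\in\mathbb R^{N_i}$. Its nominal budget is an integer $1\le n_i<N_i$. We stack the data into $X$ and $Y$, which have $N=\sum_iN_i$ rows, and write $\mathcal I_i$ for the rows of task $i$. The pool plays the role of the population. Set

$$\Sigma_i=X_i^\top X_i/N_i,\qquad L_i(\beta)=\|X_i\beta-Y_i\|^2/N_i .$$

Let $\beta_i$ minimize $L_i$, let $\sigma_i^2=L_i(\beta_i)$, and write $\|v\|_T^2=v^\top Tv$. Then $L_i(\beta)=\sigma_i^2+\|\beta-\beta_i\|_{\Sigma_i}^2$ for any data.

- **Covariate shift** means that the $\Sigma_i$ differ.
- **Model shift** means that the $\beta_i$ differ.

We measure error by $\|\hat\beta-\beta\|_T^2$, where $T\succeq0$ is given. The test error on task $k$ is the case $T=\Sigma_k$, $\beta=\beta_k$.

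A *procedure* sees $X$, reads some labels and returns $\hat\beta$. It is *linear* if it first draws a set $S$ of rows and a matrix, from a finitely supported law that does not depend on $Y$, and then returns that matrix times $Y_S$.

**The transfer formula.** Throughout, $m_1,\dots,m_k>0$ solve

$$m_i\,(1+\operatorname{Tr}[\Sigma_iQ])=n_i,\qquad Q=\Big(A+\sum_jm_j\Sigma_j\Big)^{-1}. \tag{2.1}$$

For two tasks and $A=0$, these are equations (4.2) of [1], with $m_i=(n_1+n_2)a_i$.

A solution exists, for instance, if $A\succ0$, or if $n_k>p$ and $\Sigma_k\succ0$. Indeed, the map $m\mapsto(n_i/(1+\operatorname{Tr}[\Sigma_iQ]))_i$ is increasing and bounded, so its iterates converge from any point that it increases. In the first case, start with all $m_i$ small. In the second, start with $m_k=n_k-p$ and the others small.

Define

$$\bar\beta=Q\sum_i\frac{m_i}{N_i}X_i^\top Y_i=Q\sum_im_i\Sigma_i\beta_i,\qquad \Gamma_{ij}=\frac{n_i}{m_i^2}\mathbf 1_{i=j}-\operatorname{Tr}[\Sigma_iQ\Sigma_jQ]. \tag{2.2}$$

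The off-diagonal entries of $\Gamma$ are nonpositive, and (2.1) gives

$$(\Gamma m)_i=1+\operatorname{Tr}[\Sigma_iQAQ]>0. \tag{2.3}$$

Hence $\Gamma$ is a nonsingular M-matrix, and $\Gamma^{-1}$ has nonnegative entries. The transfer formula is

$$\mathcal R(Y,\beta)=\|\bar\beta-\beta\|_T^2+\sum_{i,j}\operatorname{Tr}[TQ\Sigma_iQ]\,(\Gamma^{-1})_{ij}\,L_j(\bar\beta). \tag{2.4}$$

When the tasks share one model and $A=\lambda I$, this is the deterministic equivalent of [4, Theorem 2]. The next section recovers the limits of [1, 2] from it. Our proofs use none of these limit theorems.

## 3 Examples and What They Say about Transfer

Before stating the theorems in Section 4, we evaluate (2.4) in three settings. Here $A=0$ and $n=\sum_in_i$. By Theorem 4.1, each value of $\mathcal R$ below is attainable on every pool with the stated covariances.

### 3.1 Model Distance

**Proposition 3.1.** *Suppose that $\Sigma_1=\dots=\Sigma_k=T\succ0$ and $n>p$. Then $\bar\beta=\sum_i(n_i/n)\beta_i$ and*

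$$\mathcal R(Y,\beta_k)=\|\bar\beta-\beta_k\|_T^2+\frac{p}{n-p}\sum_i\frac{n_i}{n}\Big(\sigma_i^2+\|\bar\beta-\beta_i\|_T^2\Big). \tag{3.1}$$

*If $k=2$, $n_2>p$ and $\sigma_1=\sigma_2=\sigma$, this is below the single-task value $\sigma^2p/(n_2-p)$ exactly when*

$$\|\beta_1-\beta_2\|_T^2<\frac{\sigma^2p}{n_2-p}\cdot\frac{n^2}{n_1(n-p)+pn_2}.$$

The threshold tends to $\sigma^2n_2/(n_2-p)$ as $n_1\to0$, and to $\sigma^2p/(n_2-p)$ as $n_1\to\infty$. These are the two critical values found in [2] for inputs generated from independent coordinates.

### 3.2 Data Ratio

No task needs as many labels as there are features. Take $k=2p$ tasks with $n_i=1$ in (3.1). Two labels per task then estimate the average model $\bar\beta$ without bias, with variance at most the average of the losses $L_i(\bar\beta)$. The pools may be unrelated apart from their covariance. A single-task method applied to each pool cannot give this, since it needs $p$ labels per task. Applied to the merged pool, it gives no control over the separate budgets.

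### 3.3 Covariate Shift

**Proposition 3.2.** *Let $e_i=\operatorname{Tr}[\Sigma_iQ]$.*

*(i) If all tasks have the same $\beta_i=\beta$ and $\sigma_i=\sigma$, then $\mathcal R(Y,\beta)=\sigma^2\operatorname{Tr}[TQ]$.*

*(ii) Draw $n_i-1$ independent inputs from any distribution with second moment $\Sigma_i$, independently over $i$. Suppose that their pooled Gram matrix $\widehat\Sigma$ is almost surely invertible. Then $\mathbb E\operatorname{Tr}[\Sigma_i\widehat\Sigma^{-1}]\ge e_i$ for at least one $i$.*

For two tasks, part (i) is the variance formula (3.1) of [1]. That paper uses it to show that a complementary source beats a matched one when $n_1<n_2$ and loses when $n_1>n_2$. By (4.2) below, the same comparison holds for the minimax risk with chosen labels on worst-case inputs. Part (ii) should be read against Theorem 4.2, where chosen labels achieve at most $e_i$ for every $i$ at once.

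## 4 Main Results: A Bias versus Variance Trade-off for Arbitrary Data

We now state the main theorem.

**Theorem 4.1.** *Let the pools, the budgets, $A\succeq0$ and $T\succeq0$ be arbitrary, and let $m$ solve (2.1). There is a linear procedure that always reads at most $n_i+1$ labels of task $i$, for every $i$, and satisfies*

$$\mathbb E\|\hat\beta-\beta\|_T^2\le\mathcal R(Y,\beta)\qquad\text{for all }Y\in\mathbb R^N,\ \beta\in\mathbb R^p. \tag{4.1}$$

*Moreover, $\mathbb E[T\hat\beta]=T\bar\beta$. With $n_i$ in place of $n_i+1$, (4.1) can fail for every procedure, linear or not.*

The expectation is over the procedure's own randomness. The first term of (2.4) is exactly the squared bias, and the second bounds the variance.

Under a linear model with independent noise, one explicit selection serves all targets, and the minimizer of (1.1) can be used.

**Theorem 4.2.** *Among the sets $S$ with exactly $n_i+1$ rows from each task $i$, draw one with probability proportional to $\det(A+X_S^\top X_S)$. This law is well defined, and*

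$$\mathbb E\,(A+X_S^\top X_S)^{-1}\preceq Q .$$

To interpret this, let $Y=X\beta+\xi$ with $\xi\sim\mathcal N(0,I)$. Suppose that either $A=0$ and $\beta$ is arbitrary, or $A\succ0$ and $\beta\sim\mathcal N(0,A^{-1})$. Then the minimizer of (1.1) on $S$ has risk at most $\operatorname{Tr}[TQ]$ for every $T$. With stacked task parameters, the second case covers random-effects models of model shift.

The next theorem shows that both results are sharp.

**Theorem 4.3.** *Fix $k$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. There are $\eta>0$ and $p_0$ such that the following holds for $p\ge p_0$. Suppose that*

$$p/\kappa\le n_i\le\kappa p,\qquad \|\Sigma_i\|,\ \|T\|,\ \|pQ\|\le\kappa,\qquad \operatorname{Tr}[TQ]\ge1/\kappa .$$

*Then there are pools of size $N_i=p^2$, with covariances exactly $\Sigma_i$, that have this property. Let $\widetilde A=A+\lambda Q^{-1}$ be invertible with $0\le\lambda\le\eta$. Let $\beta\sim\mathcal N(0,\widetilde A^{-1})$ and $Y=X\beta+\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $\beta$. Every procedure that reads at most $(1+\eta)n_i$ labels of each task $i$, even adaptively, has*

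$$\mathbb E\|\hat\beta-\beta\|_T^2\ge(1-\varepsilon)\operatorname{Tr}[TQ],\qquad\text{whereas}\qquad \mathbb E\,\mathcal R(Y,\beta)\le(1+\varepsilon)\operatorname{Tr}[TQ].$$

These hypotheses hold in the high-dimensional setting of [1]. For $A=0$, Theorems 4.2 and 4.3 give

$$\sup_{\text{pools}}\ \inf_{\text{procedures}}\ \sup_\beta\ \mathbb E\|\hat\beta-\beta\|_T^2=(1+o(1))\operatorname{Tr}[TQ], \tag{4.2}$$

where the pools have covariances $\Sigma_i$ and the procedures read $n_i+1$ labels of task $i$. A particular pool may allow a smaller error, but no better guarantee can be stated in terms of the covariances.

The proof of Theorem 4.1 is not efficient. A different rounding method gives an algorithm. We count operations on real numbers, and treat eigendecompositions and standard special functions as exact.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. In the setting of Theorem 4.1, given $\varepsilon\in(0,1)$ and $\varepsilon_0>0$, one can construct in $\operatorname{poly}(N,p,1/\varepsilon)$ operations a linear procedure that reads at most $n_i+C_0\log(2n_i)$ labels of each task $i$ and satisfies*

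$$\mathbb E\|\hat\beta-\beta\|_T^2\le(1+\varepsilon)\,\mathcal R(Y,\beta)+\varepsilon_0\big(\|Y\|^2+\|\beta\|_T^2\big)\qquad\text{for all }Y,\beta.$$

The parameter $\varepsilon_0$ only serves to make a quadratic form invertible, and it does not affect the operation count. We do not know whether $n_i+1$ labels can be reached in polynomial time when $k$ is unbounded.

### 4.1 Extension to General Linear Estimators

Theorem 4.1 does not depend on the form of (1.1). Let $F\in\mathbb R^{N\times N}$ map labels to fitted values, and let $H\in\mathbb R^{q\times N}$ map labels to the quantity of interest. Split them by task into blocks $F_{ij}$ and $H_j$, and put $J_{ij}=\|F_{ij}\|_F^2$. Assume that $\operatorname{diag}(n_i)-J$ has an inverse with nonnegative entries. For $y\in\mathbb R^N$, define $\tau_1(y),\dots,\tau_k(y)\ge0$ by

$$n_i\tau_i(y)=\|(y-Fy)_{\mathcal I_i}\|^2+\sum_jJ_{ij}\tau_j(y). \tag{4.3}$$

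**Theorem 4.5.** *There is a finitely supported random matrix $R\in\mathbb R^{q\times N}$, with at most $n_i+1$ nonzero columns in each $\mathcal I_i$, such that $\mathbb ER=H$ and*

$$\mathbb E\|Ry-Hy\|^2\le\sum_j\|H_j\|_F^2\,\tau_j(y)\qquad\text{for all }y.$$

The right side is the error that one would get by seeing every label of task $j$ through independent noise of variance $\tau_j(y)$. The proof follows this reading. For Gaussian labels, we exchange a noisy view of all labels for an exact view of $n_i+1$ labels per task. A separation argument then passes from Gaussian labels to all labels.

## 5 Related Work

**Precise asymptotics of transfer.** The two-task case of (2.1), and the split into variance reduction and model shift bias, come from [1, 2]. Later work treats interpolators [3], ridge regression on mixtures [4] and private transfer [5]. The resolvent equivalent behind (2.1) appears in [6]. These results need independent coordinates or concentration of quadratic forms, and they hold up to error terms. Proposition 3.2(ii) adapts a single-task argument of Mourtada [7]. Equation (4.3) has the form of state evolution for approximate message passing [8].

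**Choosing labels for one task.** For one pool and arbitrary labels, $O(p/\varepsilon)$ labels give relative excess loss $\varepsilon$ [9]. An unbiased estimator does so with $O(p\log p+p/\varepsilon)$ labels [10]. See [11] for constrained regression. For one task and $A=0$, Theorem 4.2 follows from known bounds for volume sampling [12, 10], and related bounds appear in [13, 14]. Determinantal designs of random size are known to reproduce Gaussian-type formulas exactly [15], and the starting identity of Appendix C is in [16]. Such designs meet the task budgets only on average. Our results add hard budgets for any number of tasks, together with the full bias and variance formula for arbitrary labels.

**Partition constraints.** Determinantal sampling with quotas was studied in [17], by a method that is efficient for a bounded number of groups. Determinant maximization under quotas is known up to exponential factors [18, 19], which does not control the test error. Lemma B.1 gives a lossless matrix inequality at the cost of one point per group. Its induction is modeled on the barrier argument of Marcus, Spielman and Srivastava [20]. Lemma B.2 borrows the ideas of iterated rounding [21] and of second-order descent on a regularized potential [22].

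## A Supplementary Materials for Section 3

Since $A=0$, equation (2.3) says that $\Gamma^{-1}\mathbf 1=m$.

*Proof of Proposition 3.1.* Summing (2.1) over $i$ gives $\sum_im_i=n-p$. Thus $Q=T^{-1}/(n-p)$, $m_i=n_i(n-p)/n$ and $\operatorname{Tr}[TQ\Sigma_iQ]=p/(n-p)^2$. As $\Gamma$ is symmetric, the second term of (2.4) equals $p(n-p)^{-2}\sum_jm_jL_j(\bar\beta)$. This proves (3.1). For two tasks it becomes

$$\frac{\sigma^2p}{n-p}+\frac{n_1\,[n_1(n-p)+pn_2]}{n^2(n-p)}\,\|\beta_1-\beta_2\|_T^2,$$

and the threshold follows by rearranging. $\square$

*Proof of Proposition 3.2.* In (i), $\bar\beta=\beta$ and $L_j(\bar\beta)=\sigma^2$. Hence $\mathcal R=\sigma^2\sum_im_i\operatorname{Tr}[TQ\Sigma_iQ]=\sigma^2\operatorname{Tr}[TQ]$.

For (ii), put $\hat e_i=\mathbb E\operatorname{Tr}[\Sigma_i\widehat\Sigma^{-1}]$, which we may assume finite. Add a fresh input $x_i$ to each task, and let $\widehat\Sigma_+\succeq\widehat\Sigma+x_ix_i^\top$ be the new Gram matrix. Exchangeability within each task, the Sherman–Morrison formula and Jensen's inequality give

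$$p=\sum_in_i\,\mathbb E\big[x_i^\top\widehat\Sigma_+^{-1}x_i\big]\le\sum_in_i\,\mathbb E\frac{x_i^\top\widehat\Sigma^{-1}x_i}{1+x_i^\top\widehat\Sigma^{-1}x_i}\le\sum_i\frac{n_i\hat e_i}{1+\hat e_i}.$$

By (2.1), $\sum_in_ie_i/(1+e_i)=\sum_im_ie_i=p$. So $\hat e_i<e_i$ cannot hold for all $i$. $\square$

## B Supplementary Materials for Section 4

We first state two rounding lemmas. Let $y\sim\mathcal N(0,K)$ in $\mathbb R^N$ with $K\succ0$, and let $C(S)=\operatorname{Cov}(y\mid y_S)$. Let $D\succ0$ be diagonal, and let $\tilde y$ be $y$ plus independent $\mathcal N(0,D^{-1})$ noise. Define

$$P=\operatorname{Cov}(y\mid\tilde y)=(K^{-1}+D)^{-1},\qquad h_i=\sum_{a\in\mathcal I_i}D_{aa}P_{aa}.$$

We write $K_S$ and $D_S$ for principal submatrices.

**Lemma B.1.** *Let $0\le s_i\le N_i$ be integers. Among the sets with $|S\cap\mathcal I_i|=s_i$ for all $i$, draw $S$ with probability proportional to $\det(D_SK_S)$.*

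*(i) If $s_i\ge h_i+1$ for all $i$, then $\mathbb E\,C(S)\preceq P$.*

*(ii) If $s_i\le h_i-1$ for all $i$, then $\mathbb E\,C(S)\succeq P$.*

**Lemma B.2.** *Suppose that $h_i\le n_i$ for all $i$. Given $\Theta\succeq0$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds in $\operatorname{poly}(N,1/\varepsilon)$ operations a set $S$ such that $|S\cap\mathcal I_i|\le n_i+C_0\log(2n_i)$ for all $i$ and $\operatorname{Tr}[\Theta C(S)]\le(1+\varepsilon)\operatorname{Tr}[\Theta P]$.*

These are proved in Appendices C and D. We apply them as follows. Let $(y,b)$ be centered Gaussian and independent of the noise in $\tilde y$, with $\mathbb E[b\mid y]=Gy$. Since $b-Gy$ is independent of $(y,\tilde y)$,

$$\operatorname{Cov}(b\mid y_S)=\operatorname{Cov}(b\mid y)+GC(S)G^\top,\qquad \operatorname{Cov}(b\mid\tilde y)=\operatorname{Cov}(b\mid y)+GPG^\top. \tag{B.1}$$

### B.1 Proof of Theorem 4.5

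Call $R$ *admissible* if it has at most $n_i+1$ nonzero columns in each $\mathcal I_i$. Each $\tau_j$ is a quadratic form in $y$. Let $M_R$ and $M_\star$ be the matrices of the following quadratic forms in $(y,b)\in\mathbb R^{N+q}$:

$$\|Ry-b\|^2\qquad\text{and}\qquad\|Hy-b\|^2+\sum_j\|H_j\|_F^2\,\tau_j(y).$$

**Part I: Gaussian labels.** We show that for each $\Omega\succ0$, some admissible $R$ satisfies

$$\operatorname{Tr}[\Omega M_R]\le\operatorname{Tr}[\Omega M_\star]. \tag{B.2}$$

Let $(y,b)\sim\mathcal N(0,\Omega)$ and $\bar\tau_i=\mathbb E\tau_i(y)$.

We first check that $\bar\tau_i>0$. Otherwise (4.3) forces the rows $\mathcal I_i$ of $F$ to be those of the identity, so that $J_{ii}=N_i>n_i$. Row $i$ of $\operatorname{diag}(n_i)-J$ would then be nonpositive, which is impossible for a matrix with a nonnegative inverse.

Take $D_{aa}=1/\bar\tau_i$ for $a\in\mathcal I_i$. The conditional mean of $y$ given $\tilde y$ is at least as accurate as $F\tilde y$. Hence

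$$\sum_{a\in\mathcal I_i}P_{aa}\le\mathbb E\|(y-F\tilde y)_{\mathcal I_i}\|^2=\mathbb E\|(y-Fy)_{\mathcal I_i}\|^2+\sum_jJ_{ij}\bar\tau_j=n_i\bar\tau_i .$$

Thus $h_i\le n_i$. By Lemma B.1(i), some $S$ with $n_i+1$ rows from each task has $\operatorname{Tr}[G^\top G\,C(S)]\le\operatorname{Tr}[G^\top GP]$. Define $R$ by $Ry=\mathbb E[b\mid y_S]$. It is admissible, and (B.1) gives

$$\operatorname{Tr}[\Omega M_R]=\operatorname{Tr}\operatorname{Cov}(b\mid y_S)\le\operatorname{Tr}\operatorname{Cov}(b\mid\tilde y)\le\mathbb E\|H\tilde y-b\|^2=\operatorname{Tr}[\Omega M_\star].$$

**Part II: All labels.** The set $\mathcal M=\{M_R:R\text{ admissible}\}$ is closed, because $-R$ is a block of $M_R$ and admissibility is a closed condition. Let $\mathcal K=\operatorname{conv}\mathcal M+\{Z:Z\succeq0\}$.

The set $\mathcal K$ is also closed. By Carathéodory's theorem, its elements are sums $\sum_l\alpha_lM_l+Z$ with a fixed number of terms. All terms are positive semidefinite, so they stay bounded along a convergent sequence. Pass to a subsequence on which each $\alpha_l$ and each term converges. If $\alpha_l$ has a positive limit, then $M_l$ converges in $\mathcal M$. Otherwise, absorb the limit of $\alpha_lM_l$ into $Z$.

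Suppose that $M_\star\notin\mathcal K$. Strict separation gives a symmetric $\Omega$ with $\operatorname{Tr}[\Omega M_\star]<\inf_{M\in\mathcal K}\operatorname{Tr}[\Omega M]$. The infimum is finite, so $\Omega\succeq0$. Adding a small positive multiple of $I$ to $\Omega$ preserves the strict inequality, since it cannot decrease the right side. This contradicts (B.2).

Therefore some finitely supported random admissible $R$ has $\mathbb EM_R\preceq M_\star$, that is,

$$\mathbb E\|Ry-b\|^2\le\|Hy-b\|^2+\sum_j\|H_j\|_F^2\,\tau_j(y)\qquad\text{for all }y,b. \tag{B.3}$$

The difference of the two sides is affine in $b$, so its slope must vanish. Hence $\mathbb ER=H$. Taking $b=Hy$ finishes the proof. $\square$

### B.2 Proof of Theorem 4.1

Apply Theorem 4.5 with

$$y_{\mathcal I_i}=\frac{Y_i}{\sqrt{N_i}},\qquad F_{ij}=\frac{m_jX_iQX_j^\top}{\sqrt{N_iN_j}},\qquad H_j=\frac{m_jT^{1/2}QX_j^\top}{\sqrt{N_j}} .$$

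Then $Hy=T^{1/2}\bar\beta$, $\|(y-Fy)_{\mathcal I_i}\|^2=L_i(\bar\beta)$ and $\|H_j\|_F^2=m_j^2\operatorname{Tr}[TQ\Sigma_jQ]$. Also $\operatorname{diag}(n_i)-J=\Gamma\operatorname{diag}(m_j^2)$, which has a nonnegative inverse. So the right side of (B.3) at $b=T^{1/2}\beta$ is $\mathcal R(Y,\beta)$.

Let $\hat\beta=(T^{1/2})^+Ry$, where $+$ denotes the pseudoinverse. Then $T^{1/2}\hat\beta$ is the projection of $Ry$ onto the range of $T$, which contains $b$ and $Hy$. This gives (4.1) and $\mathbb E[T\hat\beta]=T\bar\beta$.

For the last claim, take one task with inputs $(1,1)$ and $(1,-1)$. Let $n_1=1$, $A=\operatorname{diag}(3/4,1/4)$ and $T=\operatorname{diag}(1,0)$. Then $m_1=1/4$, $Q=\operatorname{diag}(1,2)$ and $\Gamma=11$. Suppose that a procedure reads one label and satisfies (4.1). Let $z$ be the first coordinate of its output.

- For $Y=\pm(1,-1)$, we have $\bar\beta=\pm(0,1/2)$ and $L_1(\bar\beta)=1/4$. So (4.1) with $\beta=0$ gives $\mathbb Ez^2\le1/44$.
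- For $Y=\pm(1,1)$, we have $\bar\beta=\pm(1/4,0)$. Since (4.1) holds for all $\beta$, it forces $\mathbb Ez=\pm1/4$. So $\mathbb Ez^2\ge1/16$.

If the sign of $Y$ is uniformly random, the label that is read is a uniform sign in both cases. So $z$ has the same law in both, a contradiction. $\square$

### B.3 Proof of Theorem 4.2

First let $A\succ0$ and $0<m_i<N_i$ be arbitrary, and put $Q=(A+\sum_im_i\Sigma_i)^{-1}$. Let $y=X\beta+\xi$, with $\beta\sim\mathcal N(0,A^{-1})$ and $\xi\sim\mathcal N(0,I)$ independent. Form $\tilde y$ by adding noise of variance $\nu_i=N_i/m_i-1$ on $\mathcal I_i$. Then

$$\operatorname{Cov}(\beta\mid\tilde y)=Q,\qquad\operatorname{Cov}(\beta\mid y_S)=(A+X_S^\top X_S)^{-1},\qquad\det K_S=\frac{\det(A+X_S^\top X_S)}{\det A}.$$

Let $x_a$ be a row of task $i$. Given $\beta$ and $\tilde y$, the variable $y_a$ has mean $(\nu_ix_a^\top\beta+\tilde y_a)/(1+\nu_i)$ and variance $\nu_i/(1+\nu_i)$. Therefore

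$$P_{aa}=\frac{\nu_i}{1+\nu_i}+\frac{\nu_i^2\,x_a^\top Qx_a}{(1+\nu_i)^2},\qquad h_i=m_i+\Big(1-\frac{m_i}{N_i}\Big)m_i\operatorname{Tr}[\Sigma_iQ]. \tag{B.4}$$

Now let $A\succeq0$ and let $m$ solve (2.1). Apply the above to $A+tI$ with $t>0$ and the same $m$. This only decreases $Q$, so $h_i\le n_i$. The factor $\det D_S$ is constant on sets with $n_i+1$ rows per task. Lemma B.1(i) and (B.1) therefore give, with sums over these sets,

$$\sum_S\operatorname{adj}(A+tI+X_S^\top X_S)\preceq Q\sum_S\det(A+tI+X_S^\top X_S).$$

If every $A+X_S^\top X_S$ were singular, taking traces would give $1/t\le\operatorname{Tr}Q$ for all $t>0$. So the law is well defined. Let $t\to0$ and discard the adjugates of the singular matrices, which are positive semidefinite. $\square$

### B.4 Proof of Theorem 4.3

Implicit constants depend only on $k,\kappa,\varepsilon$. Put $\alpha=4(1+\kappa^2)\eta$, and choose $\eta$ so small that $(1+\alpha)(1+2\eta)\le(1-\varepsilon/2)^{-1}$. Define

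$$m_i'=(1+\alpha)m_i,\qquad A'=(1+\alpha)(A+2\eta Q^{-1}),\qquad Q'=\Big(A'+\sum_im_i'\Sigma_i\Big)^{-1}=\frac{Q}{(1+\alpha)(1+2\eta)}.$$

Let $\mathcal S$ be the family of sets with $s_i=\lfloor(1+\eta)n_i\rfloor$ rows from each task. Put $\phi_S=\operatorname{Tr}[T(A'+X_S^\top X_S)^{-1}]$.

**Step 1: One set has large error.** Since $\operatorname{Tr}[\Sigma_iQ]\le\kappa^2$, we have $m_i\ge n_i/(1+\kappa^2)$. Thus

$$m_i'(1+\operatorname{Tr}[\Sigma_iQ'])=(1+\alpha)m_i+\frac{n_i-m_i}{1+2\eta}\ge(1+2\eta)n_i .$$

Apply (B.4) to $A'$ and $m'$, with $N_i=p^2$. It gives $h_i\ge(1+2\eta)n_i-O(1)\ge s_i+1$ for large $p$. By Lemma B.1(ii) and (B.1), all pools with covariances $\Sigma_i$ satisfy

$$\max_{S\in\mathcal S}\phi_S\ge\operatorname{Tr}[TQ']\ge(1-\varepsilon/2)\operatorname{Tr}[TQ].$$

**Step 2: On a random pool, all sets have nearly the same error.** Let $X_i=p\,O_i\Sigma_i^{1/2}$, where the $O_i$ consist of the first $p$ columns of independent Haar matrices in $SO(p^2)$. These pools have covariances exactly $\Sigma_i$. By exchangeability of rows, all $\phi_S$ with $S\in\mathcal S$ have the same mean.

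Write $\mathcal G=(A'+X_S^\top X_S)^{-1}$. Then $\|\mathcal G\|\le\kappa/(2\eta p)$ and $\|X_S\mathcal G^{1/2}\|\le1$. The gradient of $\phi_S$ in $X_S$ is $-2X_S\mathcal GT\mathcal G$, whose Frobenius norm is at most $2\|\mathcal G\|^{3/2}\|T\|_F=O(1/p)$. So $\phi_S$ is $O(1)$-Lipschitz in the Haar matrices.

An $L$-Lipschitz function of independent Haar matrices in $SO(d)$ deviates from its mean by more than $t$ with probability at most $2e^{-(d-2)t^2/(24L^2)}$ [23, Theorem 5.17]. Take $d=p^2$ and $t=p^{-1/3}$, and note that $|\mathcal S|=e^{O(p\log p)}$. By a union bound, there are pools on which all $\phi_S$ lie within $2p^{-1/3}$ of each other. By Step 1, on these pools $\min_{S\in\mathcal S}\phi_S\ge(1-\varepsilon)\operatorname{Tr}[TQ]$ for large $p$.

**Step 3: Adaptivity does not help.** Condition on the internal randomness of the procedure. Each query is then a function of earlier answers. So the likelihood of the transcript is the Gaussian likelihood of the labels in the set $S_0$ that was read. The posterior covariance of $\beta$ is thus $(\widetilde A+X_{S_0}^\top X_{S_0})^{-1}$. Since $\widetilde A\preceq A'$ and $S_0$ lies in some $S\in\mathcal S$, the posterior risk of any estimate is at least $\phi_S$.

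**Step 4: The average of the formula.** We have $\bar\beta-\beta=-QA\beta+Q\sum_i(m_i/N_i)X_i^\top\xi_i$. Since $A\widetilde A^{-1}A\preceq A$ and $m_i/N_i\le\kappa/p$, its second moment matrix is at most $QAQ+(\kappa/p)Q$. The cross term in $\mathbb E\|X_i(\bar\beta-\beta)-\xi_i\|^2$ is nonpositive. So by (2.3),

$$\mathbb EL_i(\bar\beta)\le1+\operatorname{Tr}[\Sigma_iQAQ]+\kappa^3/p\le(1+\kappa^3/p)(\Gamma m)_i .$$

Using the nonnegativity of $\Gamma^{-1}$ and $\sum_im_iQ\Sigma_iQ=Q-QAQ$, we obtain

$$\mathbb E\,\mathcal R\le\operatorname{Tr}[TQAQ]+\tfrac\kappa p\operatorname{Tr}[TQ]+\big(1+\tfrac{\kappa^3}p\big)\operatorname{Tr}[T(Q-QAQ)]\le(1+\varepsilon)\operatorname{Tr}[TQ]$$

for large $p$. $\square$

### B.5 Proof of Theorem 4.4

Keep $y,F,H$ from Appendix B.2. Put $M=M_\star+\varepsilon_0I$, $\widetilde M_R=M^{-1/2}M_RM^{-1/2}$ and $d=N+p$.

Given $\Omega\succ0$, run Part I of Appendix B.1 with covariance $M^{-1/2}\Omega M^{-1/2}$, choosing $S$ by Lemma B.2 with $\Theta=G^\top G$. This computes an $R$ within the enlarged budgets such that $\operatorname{Tr}[\Omega\widetilde M_R]\le(1+\varepsilon)\operatorname{Tr}\Omega$.

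We replace Part II by Blackwell's approachability iteration [24]. Let $\rho=(1+\varepsilon)^2$ and $E_t=\sum_{s\le t}(\widetilde M_{R_s}-\rho I)$, and let $(E_t)_+$ be its positive part. Obtain $R_{t+1}$ from

$$\Omega=\frac{(E_t)_+}{\operatorname{Tr}(E_t)_+}+\frac\varepsilon dI,$$

where the first term is read as $I/d$ if $(E_t)_+=0$. Then $\operatorname{Tr}[\Omega\widetilde M_{R_{t+1}}]\le\rho$. Both terms of $\Omega$ are positive semidefinite, so the increment $\Delta=\widetilde M_{R_{t+1}}-\rho I$ satisfies

$$\operatorname{Tr}[(E_t)_+\Delta]\le0,\qquad\|\Delta\|_F\le\rho d/\varepsilon+\rho\sqrt d\le8d/\varepsilon .$$

The norm of the positive part is the distance to the negative semidefinite cone. Hence

$$\|(E_{t+1})_+\|_F^2\le\|(E_t)_++\Delta\|_F^2\le\|(E_t)_+\|_F^2+64d^2/\varepsilon^2 .$$

At $t=\lceil64d^2/\varepsilon^4\rceil$ we get $E_t\preceq\varepsilon tI$. If $R$ is uniform on $R_1,\dots,R_t$, then $\mathbb EM_R\preceq(1+4\varepsilon)M$. Define $\hat\beta$ as in Appendix B.2, note that $\|y\|\le\|Y\|$, and rescale $\varepsilon$ and $\varepsilon_0$. $\square$

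## C Proof of Lemma B.1

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two known facts.

- Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero [25, Lemma 2.4]. The same is therefore true of taking the coefficient of $z^s$.
- The probability mass function of a sum of independent Bernoulli variables with mean $\mu$ is nondecreasing up to $\lfloor\mu\rfloor$ and nonincreasing from $\lceil\mu\rceil$ on [26].

**Lemma C.1.** *Let $\Psi(z,x)$ be stable with nonnegative coefficients, and let $x_0\ge0$. Put $f(z)=\Psi(z,x_0)=\sum_sf_sz^s$ and $g(z)=\partial_x\Psi(z,x_0)=\sum_sg_sz^s$. Fix $s$ with $f_s>0$, and let $\mu=f'(1)/f(1)$. If $s\ge\mu+1$, then $g_s/f_s\le g(1)/f(1)$. If $s\le\mu-1$, the reverse inequality holds.*

*Proof.* The polynomial $f$ is stable with nonnegative coefficients, so its roots are real and nonpositive. For $\operatorname{Im}z>0$, the roots $x_l$ of $\Psi(z,\cdot)$ lie in the closed lower half-plane. Hence $g(z)/f(z)=\sum_l(x_0-x_l)^{-1}$ has nonpositive imaginary part. A real rational function with this property has the form

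$$\frac{g(z)}{f(z)}=c-c'z+\sum_l\frac{c_l}{z+r_l},\qquad c',c_l\ge0,$$

where the $-r_l\le0$ are roots of $f$. Since $g/f\ge0$ on $(0,\infty)$, we have $c'=0$.

The expression $g_sf(1)-f_sg(1)$ is linear in $g$ and vanishes at $g=f$. So it suffices to find its sign when $g$ is replaced by $v=f/(z+r)$, where $-r$ is a root of $f$. As $f_s=v_{s-1}+rv_s$,

$$v_sf(1)-f_sv(1)=v(1)\,(v_s-v_{s-1}).$$

Now $v/v(1)$ is the generating function of a sum of independent Bernoulli variables. Its mean is $\mu'=\mu-1/(1+r)\in[\mu-1,\mu]$. If $s\ge\mu+1$, then $s-1\ge\lceil\mu'\rceil$, so $v_s\le v_{s-1}$. If $s\le\mu-1$, then $s\le\lfloor\mu'\rfloor$, so $v_s\ge v_{s-1}$. $\square$

*Proof of Lemma B.1.* Fix $w\in\mathbb R^N$. Let $D_i$ agree with $D$ on $\mathcal I_i$ and vanish elsewhere. The polynomial

$$\Psi_0(z_1,\dots,z_k,t)=\det K\cdot\det\Big(K^{-1}+\sum_iz_iD_i+t\,ww^\top\Big)$$

is stable, since the matrix has positive definite imaginary part when all variables lie in the upper half-plane.

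Recall that $\det K\cdot\det((K^{-1})_{S^c})=\det K_S$, and that $C(S)$ is $((K^{-1})_{S^c})^{-1}$ padded with zeros. Expanding in the diagonal matrix $\sum_iz_iD_i$ therefore gives

$$\Psi_0=\sum_S\det(D_SK_S)\,\big(1+t\,w^\top C(S)w\big)\prod_iz_i^{|S\cap\mathcal I_i|}. \tag{C.1}$$

Let $\Psi_i$ be the coefficient of $z_1^{s_1}\cdots z_i^{s_i}$ in $\Psi_0$. It is nonzero because every $\det(D_SK_S)$ is positive, and so it is stable. Consider its logarithmic derivatives in the remaining variables at the point $z=\mathbf 1$, $t=0$. For $\Psi_0$, these are $h_j$ in the variable $z_j$, and $w^\top Pw$ in the variable $t$.

In case (i), we show by induction that none of these derivatives increases when we pass from $\Psi_{i-1}$ to $\Psi_i$. By the earlier steps, $\partial_{z_i}\log\Psi_{i-1}\le h_i\le s_i-1$. Let $x$ be one of $z_{i+1},\dots,z_k,t$, and fix all variables other than $z_i$ and $x$ at the point above. Lemma C.1 then says precisely that $\partial_x\log\Psi_i\le\partial_x\log\Psi_{i-1}$.

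By (C.1), $\partial_t\log\Psi_k=\mathbb E[w^\top C(S)w]$. This is therefore at most $w^\top Pw$. Case (ii) is the same argument with $\partial_{z_i}\log\Psi_{i-1}\ge h_i\ge s_i+1$ and the inequalities reversed. $\square$

## D Proof of Lemma B.2

The algorithm moves the noise precisions continuously and decides one row at a time. Each undecided row is charged a slightly concave cost. The main point is that this concavity rules out local minima at which all undecided rows are fractional. We may assume that $\operatorname{Tr}[\Theta P]=1$. Put $\delta=\varepsilon/(200N^2)$.

### D.1 The potential

The state consists of a set $S$ of selected rows, a disjoint set $U$ of undecided rows, and $u\in\mathbb R^U$. The other rows have been discarded. Let $P(u)$ be the covariance of $y$ given $y_S$ and an observation of each $y_a$, $a\in U$, with noise precision $e^{u_a}$. For $a,b\in U$, define

$$V=\operatorname{Tr}[\Theta P(u)],\qquad\Pi_{ab}=e^{(u_a+u_b)/2}P(u)_{ab},\qquad\ell_a=\Pi_{aa}.$$

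Then $0\prec\Pi\prec I$. For $0\le\gamma\le1/4$, let

$$\psi_\gamma(\ell)=\int_0^\ell\Big(\frac{1-x}{x}\Big)^\gamma dx .$$

This function is increasing and concave on $[0,1]$, with $\psi_\gamma(0)=0$ and $\psi_\gamma(1)=\pi\gamma/\sin(\pi\gamma)$. We also have $r^\gamma\log r\le2\sqrt r$ for $r>0$. These facts give

$$\ell\le\psi_\gamma(\ell)\le2,\qquad\psi_\gamma''(\ell)=-\frac{\gamma\,\psi_\gamma'(\ell)}{\ell(1-\ell)},\qquad\partial_\gamma\psi_\gamma(\ell)\le4\sqrt\ell . \tag{D.1}$$

Let $U_i=U\cap\mathcal I_i$. As soon as $|U_i|<52$, we *close* task $i$ by moving all of $U_i$ into $S$. For each open task, put $\gamma_i=13/|U_i|\le1/4$. The load of task $i$ and the potential are

$$w_i=|S\cap\mathcal I_i|+\sum_{a\in U_i}\psi_{\gamma_i}(\ell_a),\qquad\Phi=\log(1+V)+\sum_{i\text{ open}}\rho_i(w_i),\qquad\rho_i(w)=\delta w+(w-\bar w_i)_+^3,$$

where the caps $\bar w_i\ge0$ are specified below.

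The gradient and Hessian of $\Phi$ are Lipschitz in $u$ with constant $\operatorname{poly}(N)$, whatever $K$ is. To see this, give each $S'\subseteq U$ the weight $\exp(\sum_{a\in S'}u_a)\det K_{S\cup S'}$. Expanding as in (C.1) shows that $\ell_a=\mathbb P(a\in S')$ and $P(u)=\mathbb E\,C(S\cup S')$. So $\log(1+V)$ and $\log(\ell_a/(1-\ell_a))$ are differences of log-partition functions of $\{0,1\}$-valued vectors. Their partial derivatives of orders one to three are thus bounded by an absolute constant. As a function of $\log(\ell/(1-\ell))$, the cost $\psi_\gamma$ has derivative $\ell^{1-\gamma}(1-\ell)^{1+\gamma}$, which is bounded along with its first two derivatives. Finally, $\sum_iw_i\le2N$.

### D.2 Some row is almost decided

**Lemma D.1.** *Suppose that some task is open, $\|\nabla\Phi\|\le\delta^3/N$ and $\nabla^2\Phi\succeq-(\delta^3/N)I$. Then $\ell_a\notin[\delta,1-\delta]$ for some $a\in U$.*

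*Proof.* Suppose not. For $a\in U_i$, set

$$\gamma_a=\gamma_i,\qquad\lambda_a=\rho_i'(w_i)\,\psi_{\gamma_i}'(\ell_a),\qquad g_a=\lambda_a\ell_a(1-\ell_a)\ge\delta^3 .$$

Let $\Lambda$ and $g$ be the diagonal matrices with entries $\lambda_a$ and $g_a$. Let $\lambda_0=1/(1+V)$, and let $O$ be the off-diagonal part of $\Pi$. Define the positive semidefinite matrices

$$E_{ab}=e^{(u_a+u_b)/2}\big(P(u)\Theta P(u)\big)_{ab},\qquad Z=\lambda_0E+O\Lambda O .$$

**Step 1: First derivatives.** We have $\partial_aP(u)=-e^{u_a}P(u)e_ae_a^\top P(u)$. Hence

$$\partial_aV=-E_{aa},\qquad\partial_a\ell_a=\ell_a(1-\ell_a),\qquad\partial_a\ell_c=-O_{ac}^2\quad(c\ne a).$$

It follows that $\partial_a\Phi=g_a-Z_{aa}$. By hypothesis $|\partial_a\Phi|\le g_a/N$. Together with $\Pi^2\preceq\Pi$, this gives

$$\sum_c\lambda_cO_{ac}^2\le Z_{aa}\le2g_a,\qquad\sum_cO_{ac}^2\le\ell_a(1-\ell_a). \tag{D.2}$$

**Step 2: Second derivatives.** By the chain rule, (D.1) and the concavity of the logarithm,

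$$\nabla^2\Phi\preceq\mathcal H-\mathcal B+\sum_{i\text{ open}}\rho_i''(w_i)\,\nabla w_i\nabla w_i^\top, \tag{D.3}$$

where

$$\mathcal H=\lambda_0\nabla^2V+\sum_c\lambda_c\nabla^2\ell_c,\qquad\mathcal B=\sum_c\frac{\gamma_c\lambda_c}{\ell_c(1-\ell_c)}\nabla\ell_c\nabla\ell_c^\top .$$

Differentiating the formulas of Step 1 once more gives, for $a\ne b$,

$$\mathcal H_{aa}=(1-2\ell_a)\,\partial_a\Phi,\qquad\mathcal H_{ab}=2O_{ab}Z_{ab}-\big[\lambda_a(1-2\ell_a)+\lambda_b(1-2\ell_b)\big]O_{ab}^2 .$$

We bound the three parts of $\mathcal H$ from below.

- The diagonal part is at least $-g$.
- Since $O+I\succeq0$, the Schur product theorem gives $2\,O\circ Z\succeq-2\operatorname{diag}(Z_{aa})\succeq-4g$.
- The remaining part is symmetric, and by (D.2) its absolute row sums are at most $3g_a$. So it is at least $-3g$.

Thus $\mathcal H\succeq-8g$. Next, (D.2) gives $\|\nabla\ell_c\|_1\le2\ell_c(1-\ell_c)$. By Cauchy–Schwarz, $\gamma_c\le1/4$ and (D.2),

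$$v^\top\mathcal Bv\le\frac12\sum_av_a^2\sum_c\lambda_c|\partial_a\ell_c|\le\frac32\sum_ag_av_a^2 .$$

Therefore $\mathcal A=g^{-1/2}(\mathcal H-\mathcal B)g^{-1/2}$ satisfies $\mathcal A\succeq-10I$.

**Step 3: Comparing traces.** Let $k'\ge1$ be the number of open tasks. On the subspace orthogonal to all $\nabla w_i$, (D.3) gives $\mathcal H-\mathcal B\succeq-g/N$. So $\mathcal A$ has at most $k'$ eigenvalues below $-1/N$, and

$$\operatorname{Tr}\mathcal A\ge-10k'-1 .$$

On the other hand, $|\mathcal H_{aa}|\le g_a/N$, and the term $c=a$ alone gives $\mathcal B_{aa}\ge\gamma_ag_a$. Hence

$$\operatorname{Tr}\mathcal A\le1-\sum_{a\in U}\gamma_a=1-13k' .$$

Together these give $3k'\le2$, a contradiction. $\square$

### D.3 The algorithm

Start with $S=\emptyset$, all rows undecided and $e^{u_a}=D_{aa}$. Close the tasks with fewer than $52$ rows, and set $\bar w_i=w_i$ for the others. While some task is open, repeat the following round.

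1. Decrease $\Phi$ until the hypotheses of Lemma D.1 hold.
2. Take a row $a$ given by Lemma D.1, say of task $i$. Discard it if $\ell_a<\delta$, and select it otherwise.
3. If now $|U_i|<52$, close task $i$. Otherwise update $\gamma_i$, and add the resulting increase of $w_i$ to $\bar w_i$.

There are at most $N$ rounds.

**Accuracy.** Selecting a row decreases $P(u)$, and so it decreases $V$ and every other $\ell_b$. In particular, closing a task never increases $\Phi$. Initially $V\le1$, so $\Phi\le\log2+2\delta N$. We bound the change in one round, assuming that $\Phi\le1$ at its start.

In Step 2, a selected row's own cost rises from at least $1-\delta$ to $1$. Discarding a row changes $P=P(u)$ to

$$P+\frac{e^{u_a}Pe_ae_a^\top P}{1-\ell_a}\preceq\frac{P}{1-\delta}.$$

Since $\psi_\gamma$ is concave and vanishes at zero, in either case $V$ and each $w_j$ grow by a factor of at most $1+2\delta$. The loads grow by at most $4\delta N\le1$ in total. They therefore stay below $\bar w_j+2$, where $\rho_j'\le13$. So $\Phi$ grows by at most $54\delta N$.

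In Step 3, let $s\ge52$ be the new size of $U_i$. We have $\sum_{b\in U_i}\ell_b\le\bar w_i+2$. By (D.1) and Cauchy–Schwarz, $w_i$ and $\bar w_i$ grow by at most

$$\frac{52}{s(s+1)}\sum_{b\in U_i}\sqrt{\ell_b}\le\frac{52}{s}\min\Big\{1,\sqrt{(\bar w_i+2)/s}\Big\}\le1 . \tag{D.4}$$

So $\Phi$ grows by at most $\delta$.

By induction, $\Phi\le\log2+57\delta N^2=\log2+0.285\,\varepsilon<1$ throughout. At the end $U=\emptyset$, and so $\operatorname{Tr}[\Theta C(S)]=V\le2e^{0.285\varepsilon}-1\le1+\varepsilon$.

**Budgets.** Initially $\sum_{a\in U_i}\ell_a\le n_i$, so (D.1) gives $\bar w_i\le n_i+52$. Each size $s$ occurs at most once for task $i$. By (D.4), $\sqrt{\bar w_i+2}$ grows in total by at most $\sum_{s\ge52}26s^{-3/2}<8$. Hence $\bar w_i+2\le240n_i$ at all times. Using (D.4) again,

$$\bar w_i\le n_i+52+\sum_{s\ge52}\frac{52}{s}\min\Big\{1,\sqrt{240n_i/s}\Big\}=n_i+O(\log2n_i).$$

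When task $i$ is closed in Step 3, it has at most $w_i+51\le\bar w_i+53$ selected rows. A task closed at the start has at most $51$.

**Running time.** Suppose that a hypothesis of Lemma D.1 fails during Step 1. By the Lipschitz bounds of Appendix D.1, a step of inverse polynomial length lowers $\Phi$ by at least $1/\operatorname{poly}(N,1/\varepsilon)$. The step follows the negative gradient, or a bottom eigenvector of the Hessian with the appropriate sign. Since $0\le\Phi\le1$, each round takes polynomially many operations. $\square$
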